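\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Eigenvectors that overflow with condition numbers\\ independent of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mikkelsen found lower triangular matrices with diagonal $1,\dots,m$ and entries of modulus at most $m$ whose eigenvectors grow exponentially and have Skeel condition numbers $O(m)$. We show that, for large $m$, there is a matrix satisfying the same constraints whose first eigenvector grows by a factor of at least $2^m$ and has condition number at most $27$. The base $2$ cannot be increased if the condition number is $o(m)$, and we determine the best base when it is proportional to $m$. If a graded diagonal is allowed, then every eigenvector can have condition number at most $16$, while all but $O(m/\log m)$ of them grow by $2^m$ and no multiplier in the substitutions exceeds $m$ in modulus.
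\end{abstract}

\section{Introduction}

Let $\bm A\in\R^{m\times m}$ be lower triangular with distinct diagonal entries $\lambda_1,\dots,\lambda_m$. The equation
\[
\bm A\bm v=\lambda_j\bm v
\]
has a unique solution with $v_j=1$, which we call the $j$th eigenvector. It is computed by substitution: each new component is a linear combination of the previous ones, and we call the coefficients \emph{multipliers}. Substitution can overflow, so robust solvers rescale the vector as they proceed \cite{anderson}. To test such solvers one wants problems that overflow and yet are insensitive to small relative changes of the data. This is trivial if the multipliers are enormous. The question is what can be achieved when they are moderate and the growth accumulates over many steps.

The closest earlier work is by Mikkelsen \cite{mikkelsen}. His principal example has $a_{ii}=i$ and $a_{ik}=-m$ for $i>k$, so its multipliers are at most $m$. He proves that its $j$th eigenvector satisfies $v_i\ge 2^{i-j}$ for $i\ge j$, and that Skeel's condition number of the associated linear system is at most $2(1+m\log 2)$. The exact growth of the first eigenvector is $\binom{2m-2}{m-1}=4^{m-o(m)}$. Related test problems are used by Schwarz \cite{schwarz}. Bounds linear in the dimension are classical for triangular M-matrices with nonnegative right-hand sides \cite[Chapter 8]{higham}. Gaussian triangular matrices have exponentially large normwise condition numbers \cite{vt}, while the logarithm of the componentwise condition number has expectation $O(\log m)$ \cite{cc}. We know of no earlier family that combines bounded multipliers and exponential growth with a bounded Skeel condition number.

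In this note we remove the dependence on the dimension and determine how much growth this costs.
\begin{enumerate}
\item Suppose that $a_{ii}=i$ and $|a_{ik}|\le m$. For large $m$, the first eigenvector can have growth at least $2^m$ and condition number at most $27$. We also find its optimal exponential growth rate for condition numbers ranging from a constant up to Mikkelsen's bound (Theorem~\ref{thm:first}). This follows from a square root law for general triangular systems (Theorem~\ref{thm:law}).
\item With a graded diagonal and multipliers of modulus at most $m$, all eigenvectors can have condition number at most $16$, while all but $O(m/\log m)$ have growth at least $2^m$. Exponential growth remains possible with multipliers of modulus at most $1$ (Theorem~\ref{thm:all}).
\item The eigenvectors of Mikkelsen's example have condition number at most $4$ in the $1$-norm if they are rescaled to have sum $1$ (Theorem~\ref{thm:scaled}). This is the only result in which we change the normalization.
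\end{enumerate}
Section~\ref{sec:aux} develops the building blocks and Section~\ref{sec:main} contains the theorems. Our constructions use mixed signs and very small entries. Section~\ref{sec:limits} shows that both are necessary and treats finite perturbations. Section~\ref{sec:conclusion} concludes.

A matrix of order five displays the mechanism. Let
\[
\bm A=\begin{bmatrix}1&&&&\\-2&2&&&\\-2&1&3&&\\0&0&-6&4&\\0&-4&0&-4&5\end{bmatrix},
\qquad
\bm v=\begin{bmatrix}1\\2\\0\\0\\2\end{bmatrix}.
\]
Then $\bm A\bm v=\bm v$. If $a_{21}$ and $a_{43}$ are multiplied by $1+\epsilon$ and $1+\epsilon'$, the eigenvector becomes
\[
\bigl(1,\ 2(1+\epsilon),\ -\epsilon,\ -2\epsilon(1+\epsilon'),\ 2(1-\epsilon\epsilon')\bigr)^T .
\]
The third component measures the error in the second, the fourth amplifies this measurement, and the fifth uses it to cancel the error to first order. This is the principle of Black's feedforward amplifier \cite{black}. It protects the final component only. We shall nest it in order to control the entire vector.

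\section{Auxiliary results}\label{sec:aux}

In this section we define the condition number and study two ways of assembling triangular systems. Empty products equal $1$, and $0\log 0=0$.

Let $\bm v$ be the $j$th eigenvector, let $n=m-j$, and put $x_i=v_{j+i}$. The vector $\bm x=(x_1,\dots,x_n)^T$ solves $\bm B\bm x=\bm f$, where $\bm B$ is the trailing $n$-by-$n$ block of $\bm A-\lambda_j\bm I$ and $f_i=-a_{j+i,j}$. We define the \emph{growth} and Skeel's \emph{condition number} \cite{skeel} by
\[
G_j(\bm A)=\|\bm x\|_\infty,\qquad
\kappa_j(\bm A)=\frac{\bigl\|\,|\bm B^{-1}|(|\bm B||\bm x|+|\bm f|)\,\bigr\|_\infty}{\|\bm x\|_\infty}.
\]
Both are taken to be zero if $j=m$ or $\bm f=\bm 0$. The number used in \cite{mikkelsen} omits $|\bm f|$. It lies between $\kappa_j/2$ and $\kappa_j$, so our upper bounds on $\kappa_j$ apply to it as well.

A perturbation with $|\Delta\bm A|\le\epsilon|\bm A|$ gives $|\Delta\bm f|\le\epsilon|\bm f|$ and $|\Delta\bm B|\le\theta_j\epsilon|\bm B|$, where
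\[
\theta_j=\max_{i>j}\frac{|\lambda_i|+|\lambda_j|}{|\lambda_i-\lambda_j|}.
\]
The normwise relative change in $\bm x$ is therefore at most $\theta_j\kappa_j\epsilon+O(\epsilon^2)$. We have $\theta_j\le3$ for the eigenvectors treated in Theorems~\ref{thm:first} and~\ref{thm:all}, so those theorems also control perturbations of $\bm A$ itself.

Substitution takes the form
\begin{equation}\label{eq:rec}
x_0=1,\qquad x_i=\sum_{k=0}^{i-1}\mu_{ik}x_k,\quad 1\le i\le n,
\end{equation}
with multipliers $\mu_{ik}=-a_{j+i,j+k}/(\lambda_{j+i}-\lambda_j)$. We call any system $R$ of the form \eqref{eq:rec} a \emph{recurrence} of length $n$. Let $\bm M\in\R^{n\times n}$ be the strictly lower triangular matrix with entries $\mu_{ik}$, $1\le k<i\le n$, and put
\[
\bm H=(\bm I-\bm M)^{-1},\quad w_i=|x_i|+\sum_{k=0}^{i-1}|\mu_{ik}x_k|,\quad
\bm s=|\bm H|\bm w,\quad \kappa(R)=\frac{\|\bm s\|_\infty}{\|\bm x\|_\infty}.
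\]
Since $\bm B$ is a row scaling of $\bm I-\bm M$, we have $\kappa_j(\bm A)=\kappa(R)$. Appending rows whose multipliers are zero changes neither $\|\bm x\|_\infty$ nor $\kappa(R)$.

A \emph{variation} of $R$ is a sequence satisfying
\[
\xi_0=0,\qquad \xi_i=\sum_{k=0}^{i-1}\mu_{ik}\xi_k+\eta_i,\qquad |\eta_i|\le w_i.
\]
As $\bm\xi=\bm H\bm\eta$, the number $s_i$ is the maximum of $|\xi_i|$ over all variations.

We call $R$ an \emph{amplifier} if $|x_i|\le x_n$ for $0\le i\le n$. Its \emph{gain} is $g=x_n\ge1$, and we write $\sigma(R)=s_n/g$. Thus $\sigma(R)\le\kappa(R)$.

The \emph{chain} with parameters $\alpha_1,\dots,\alpha_n\ge0$ is the recurrence with $\mu_{ik}=\alpha_i$. Chains are the systems studied in \cite{mikkelsen}, and the first lemma is essentially contained there.

\begin{lemma}\label{lem:chain}
A chain with $\alpha_n\ge1$ is an amplifier, and
\[
g=\alpha_n\prod_{k=1}^{n-1}(1+\alpha_k),\qquad
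\sigma=\kappa=2+2\sum_{k=1}^{n-1}\frac{\alpha_k}{1+\alpha_k}\le 2n.
\]
\end{lemma}

\begin{proof}
Row $i$ multiplies the sum of the components by $1+\alpha_i$. Hence
\[
x_i=\alpha_i\prod_{l=1}^{i-1}(1+\alpha_l),\qquad
h_{ik}=\alpha_i\prod_{l=k+1}^{i-1}(1+\alpha_l)\quad(k<i).
\]
It follows that $h_{ik}x_k=x_i\alpha_k/(1+\alpha_k)$ for $k<i$. Since $\bm w=2\bm x$,
\[
s_i=2x_i\Bigl(1+\sum_{k=1}^{i-1}\frac{\alpha_k}{1+\alpha_k}\Bigr).
\]
Finally, $x_n\ge x_0+\dots+x_{n-1}$, so $x_i$ and $s_i$ are largest at $i=n$.
\end{proof}

The \emph{product} $RR'$ is obtained by running $R$ and then running $R'$ with the last component of $R$ in place of $x_0$. This operation is associative, and lengths add.

\begin{lemma}\label{lem:product}
If $R$ and $R'$ are amplifiers with gains $g$ and $g'$, then $RR'$ is an amplifier with gain $gg'$, and
\[
\kappa(RR')\le\max\{\kappa(R)/g',\ \sigma(R)+\kappa(R')\}.
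\]
\end{lemma}

\begin{proof}
Let $n$ be the length of $R$. The new components are $x_{n+i}=gx_i'$, which proves the first claim. A variation of $RR'$ starts with a variation of $R$, whose components are bounded by $\kappa(R)g$. Since $w_{n+i}=gw_i'$, it continues with
\[
\xi_{n+i}=\xi_nx_i'+g\xi_i',
\]
where $\bm\xi'$ is a variation of $R'$. Therefore $|\xi_{n+i}|\le(\sigma(R)+\kappa(R'))gg'$.
\end{proof}

Now let $R$ and $P$ be amplifiers of lengths $n$ and $l$ with the same gain $g$. Their \emph{correction} $C(R,P)$ is the following recurrence of length $n+l+2$. Run $R$ and set
\[
x_{n+1}=x_0-x_n/g.
\]
Then run $P$ with $x_{n+1}$ in place of $x_0$, and finish with
\[
x_{n+l+2}=x_n+x_{n+l+1}.
\]
The multipliers in the two displayed rows have modulus at most $1$.

\begin{lemma}\label{lem:correction}
The recurrence $C=C(R,P)$ is an amplifier with gain $g$, and
\[
\sigma(C)=4,\qquad \kappa(C)\le\max\{\kappa(R),\ \sigma(R)+2,\ 4\}.
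\]
\end{lemma}

\begin{proof}
We have $x_{n+1}=\dots=x_{n+l+1}=0$ and $x_{n+l+2}=g$. Consequently $w_{n+1}=2$ and $w_{n+l+2}=2g$, while $w_i=0$ in the rows belonging to $P$. Let $\bm x'$ be the solution of $P$. Every variation of $C$ satisfies
\[
\xi_{n+1}=-\xi_n/g+\eta_{n+1},\qquad \xi_{n+1+i}=x_i'\,\xi_{n+1}\quad(0\le i\le l).
\]
These components are bounded by $(\sigma(R)+2)g$. The last component is
\[
\xi_{n+l+2}=\xi_n+g\xi_{n+1}+\eta_{n+l+2}=g\eta_{n+1}+\eta_{n+l+2},
\]
and its maximal modulus is $4g$.
\end{proof}

A correction resets the sensitivity of the last component. Further amplification then reduces the relative weight of the errors in the earlier components. Alternating the two operations keeps the condition number bounded.

Let $P_p$ be the chain of length $p+1$ whose parameters all equal $1$. By Lemma~\ref{lem:chain}, it has gain $2^p$ and $\sigma=\kappa=p+2$. Define
\[
R_1=P_1,\qquad R_{q+1}=C(R_q,P_q)\,P_1 .
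\]

\begin{lemma}\label{lem:tail}
The recurrence $R_q$ is an amplifier of length $n_q=q(q+9)/2-3$ with gain $2^q$ and $\kappa(R_q)\le7$. For every integer $p\ge1$ there is an amplifier $T_p$ of length at most $3p+6$ with gain at least $2^p$ and $\kappa(T_p)\le11$. All multipliers of $R_q$ and $T_p$ have modulus at most $1$.
\end{lemma}

\begin{proof}
The gain doubles at each step, and the lengths satisfy $n_1=2$ and $n_{q+1}=n_q+q+5$. We have $\kappa(R_1)=3$. If $\kappa(R_q)\le7$, then Lemma~\ref{lem:correction} gives $\kappa(C(R_q,P_q))\le9$, and Lemma~\ref{lem:product} gives
\[
\kappa(R_{q+1})\le\max\{9/2,\ 4+3\}=7.
\]

Given $p$, let $q$ be the least positive integer with $11\cdot2^q\ge p+4$, and put
\begin{equation}\label{eq:T}
T_p=C(P_p,P_p)\,R_q.
\end{equation}
Its gain is $2^{p+q}$, and $\kappa(T_p)\le\max\{(p+4)/2^q,\ 4+7\}=11$. Its length is $2p+4+n_q$, so it remains to check that $n_q\le p+2$. This is clear if $q=1$. If $q\ge2$, then $p+4>11\cdot2^{q-1}\ge n_q+2$, by the minimality of $q$ and induction on $q$, respectively.
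\end{proof}

\section{Main results}\label{sec:main}

We first relate growth and conditioning for recurrences with prescribed bounds on the multipliers. Let $n\ge2$ and $a_1\ge a_2\ge\dots\ge a_n\ge1$. A recurrence of length $n$ is \emph{admissible} if $|\mu_{ik}|\le a_i$ for all $k<i$. Put $z_0=1$, $K_0=0$, and
\[
z_r=a_r\prod_{k=1}^{r-1}(1+a_k),\qquad K_r=2+2\sum_{k=1}^{r-1}\frac{a_k}{1+a_k},\qquad 1\le r\le n.
\]
These are the gain and the condition number of the chain with parameters $a_1,\dots,a_r$. The sequence $z_r$ is nondecreasing. By the triangle inequality and induction, every admissible recurrence satisfies $|x_i|\le z_i$. Thus $z_n$ is the largest growth when the conditioning is ignored.

\begin{theorem}\label{thm:law}
Let $n\ge 2$, let $a_1\ge\dots\ge a_n\ge1$, and put $t=3\lceil\log_2n\rceil+7$.
\begin{enumerate}
\item For each integer $0\le r\le n$ there is an admissible recurrence with
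\[
\kappa\le K_r+15,\qquad
\|\bm x\|_\infty\ge\frac{z_r}{2(1+a_1)}\prod_{k=r+1}^{n-t}\sqrt{1+a_k}.
\]
\item For each integer $1\le r\le n$, every admissible recurrence with $\kappa\le K_r$ satisfies
\[
\|\bm x\|_\infty\le\sqrt{z_rz_n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Write $\pi(i,l)=\prod_{k=i}^l(1+a_k)$ and put
\[
\rho=1+a_1,\qquad N=n-t,\qquad g=\frac{\sqrt{\pi(r+1,N)}}{2\rho}.
\]
We need growth at least $z_rg$, and we may pad a shorter recurrence with zero rows. Let $S$ be the chain with parameters $a_1,\dots,a_r$. If $g\le1$, we take $S$, or the recurrence $x_1=x_0$ when $r=0$.

Assume that $g>1$, and let $u>r$ be the least index with $\pi(r+1,u)\ge2g$. Each factor is at most $\rho$, and $\pi(r+1,N)=4g^2\rho^2$. Hence $\pi(r+1,u)<2g\rho$, so $u<N$ and $\pi(r+1,u+1)<2g\rho^2$. It follows that $u+2\le N$ and $\pi(u+2,N)>2g$.

The chain with parameters $a_i,\dots,a_l$ has gain at least $\pi(i,l)/2$. By lowering its parameters continuously to $0,\dots,0,1$, we obtain amplifiers of every gain between $1$ and $\pi(i,l)/2$. We can therefore find chains $P$ and $P'$, both amplifiers of gain exactly $g$, that obey the bounds for rows $r+1,\dots,u$ and rows $u+2,\dots,N$, respectively. With $p=\lceil\log_2n\rceil$, consider
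\begin{equation}\label{eq:construction}
S\;C(P,P')\;T_p,
\end{equation}
where $S$ is omitted if $r=0$. Its length is at most $N+1+3p+6=n$. The rows outside $S$, $P$ and $P'$ have multipliers of modulus at most $1$, so the padded recurrence is admissible. Its growth is at least $z_rg$. Lemmas~\ref{lem:chain}--\ref{lem:tail} give
\[
\kappa\bigl(C(P,P')T_p\bigr)\le\max\{(2n+2)/2^p,\ 4+11\}=15.
\]
Since $\sigma(S)=\kappa(S)=K_r$, Lemma~\ref{lem:product} bounds the condition number of \eqref{eq:construction} by $K_r+15$.

\emph{Part 2.} Assume that $\bm x\ne\bm0$ and now choose $N$ with $|x_N|=\|\bm x\|_\infty$. If $N\le r$, then $|x_N|\le z_r\le\sqrt{z_rz_n}$. Let $N>r$. We bound $x_N$ once by forward substitution and once by backward substitution. We then show that a row which contributes to both bounds must contribute to the condition number.

\emph{Step 1.} Put $y_k=h_{Nk}$ for $1\le k\le N$. Then
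\[
y_N=1,\qquad y_k=\sum_{i=k+1}^Ny_i\mu_{ik}\quad(k<N),\qquad x_N=\sum_{i=1}^Ny_i\mu_{i0}.
\]
Define the positive numbers
\[
X_k=\sum_{l=0}^{k-1}|x_l|\quad(1\le k\le N),\qquad
Y_k=\sum_{i=k+1}^Na_i|y_i|\quad(0\le k<N).
\]
For $1\le k<N$, admissibility gives $\alpha_k,\beta_k\in[0,1]$ with $|x_k|=a_k\alpha_kX_k$ and $|y_k|=\beta_kY_k$. Thus
\[
X_{k+1}=(1+a_k\alpha_k)X_k,\qquad Y_{k-1}=(1+a_k\beta_k)Y_k,
\]
where $X_1=1$ and $Y_{N-1}=a_N$. Put $e_k=a_k\alpha_k\beta_k$ and observe that
\[
(1+a_k)(1+e_k)-(1+a_k\alpha_k)(1+a_k\beta_k)=a_k(1-\alpha_k)(1-\beta_k)\ge0.
\]
Multiplying the inequalities $|x_N|\le a_NX_N$ and $|x_N|\le Y_0$, we obtain
\begin{equation}\label{eq:square}
x_N^2\le a_N^2\prod_{k=1}^{N-1}(1+a_k\alpha_k)(1+a_k\beta_k)\le a_Nz_N\prod_{k=1}^{N-1}(1+e_k).
\end{equation}

\emph{Step 2.} Fix $1\le k<N$. Regard rows $k+1,\dots,N$ as a system for $x_{k+1},\dots,x_N$. The inverse of its matrix is the corresponding diagonal block of $\bm H$. Therefore
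\[
x_N=\sum_{i=k+1}^Ny_i\sum_{l=0}^{k}\mu_{il}x_l
=y_kx_k+\sum_{i=k+1}^N\sum_{l=0}^{k-1}y_i\mu_{il}x_l.
\]
Here $|y_kx_k|=e_kX_kY_k$, and the last double sum has modulus at most $X_kY_k$. Hence
\[
\frac{|y_kx_k|}{|x_N|}\ge\phi_k:=\frac{e_k}{1+e_k}.
\]
Since $w_k\ge2|x_k|$, we conclude that
\begin{equation}\label{eq:budget}
K_r\ge\frac{s_N}{|x_N|}\ge2+2\sum_{k=1}^{N-1}\phi_k.
\end{equation}

\emph{Step 3.} Let $\psi_k=a_k/(1+a_k)$. Then $0\le\phi_k\le\psi_k$, and \eqref{eq:budget} states that $\sum_{k<N}\phi_k\le\sum_{k<r}\psi_k$. The function $F(\phi)=-\log(1-\phi)$ is convex and vanishes at $0$. So the positive numbers $c_k=F(\psi_k)/\psi_k$ are nonincreasing, and $F(\phi_k)\le c_k\phi_k$. It follows that
\begin{align*}
\sum_{k<N}F(\phi_k)&\le\sum_{k<N}(c_k-c_r)\phi_k+c_r\sum_{k<N}\phi_k\\
&\le\sum_{k<r}(c_k-c_r)\psi_k+c_r\sum_{k<r}\psi_k=\sum_{k<r}F(\psi_k).
\end{align*}
Exponentiation gives $\prod_{k<N}(1+e_k)\le z_r/a_r$. As $a_N\le a_r$ and $z_N\le z_n$, inequality \eqref{eq:square} yields $x_N^2\le z_rz_n$.
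\end{proof}

We return to eigenvalue problems. Let $\mathcal A_m$ be the set of lower triangular matrices of order $m$ with $a_{ii}=i$ and $|a_{ik}|\le m$. It contains Mikkelsen's example. Define
\[
\Gamma_m(K)=\sup\{G_1(\bm A):\bm A\in\mathcal A_m,\ \kappa_1(\bm A)\le K\}
\]
and
\[
\Phi(\tau)=(1+\tau)\log(1+\tau)-\tau\log\tau .
\]

\begin{theorem}\label{thm:first}
The first eigenvectors of the matrices in $\mathcal A_m$ have the following properties.
\begin{enumerate}
\item For every sufficiently large $m$ there is an $\bm A\in\mathcal A_m$ with
\[
G_1(\bm A)\ge2^m,\qquad \kappa_1(\bm A)\le27.
\]
\item For $m\ge3$, every $\bm A\in\mathcal A_m$ satisfies $G_1(\bm A)\le2^{m-1}m^{\kappa_1(\bm A)/2}$.
\item If $L_m\ge15$ and $L_m/m\to2\log(1+\tau)$, where $0\le\tau\le1$, then
\[
\lim_{m\to\infty}\Gamma_m(L_m)^{1/m}=2e^{\Phi(\tau)/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The recurrences for the first eigenvectors of matrices in $\mathcal A_m$ are exactly the admissible recurrences with $n=m-1$ and $a_k=m/k$. For these bounds,
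\[
z_r=\binom{m+r-1}{r},\qquad K_r=2\sum_{k=0}^{r-1}\frac{m}{m+k}.
\]
Since $t=3\log_2m+O(1)$, for large $m$ we have
\[
\pi(n-t+1,n)\le\Bigl(1+\frac m{m-t}\Bigr)^t=2^t(1+o(1))=O(m^3).
\]
Also $\pi(1,r)=(1+r/m)z_r$, which implies $\pi(r+1,n)\ge z_n/z_r$. By Part 1 of Theorem~\ref{thm:law}, there is an absolute constant $c>0$ such that, for large $m$ and every $0\le r\le n$, some $\bm A\in\mathcal A_m$ satisfies
\begin{equation}\label{eq:lower}
\kappa_1(\bm A)\le K_r+15,\qquad G_1(\bm A)\ge c\,m^{-5/2}\sqrt{z_rz_n}.
\end{equation}

For the first claim take $r=6$. We have $K_6\le12$ and $z_6\ge m^6/720$, and $z_n$ has order $4^mm^{-1/2}$. The growth in \eqref{eq:lower} is thus at least a positive constant times $m^{1/4}2^m$.

For the second claim we may assume that $G_1>0$. Then $\kappa_1\ge2$, since $s_i\ge w_i\ge2|x_i|$. Let $r=\min\{\lfloor\kappa_1\rfloor,n\}$. If $r<n$, then $\kappa_1\le r+1\le K_r$, so $G_1\le\sqrt{z_rz_n}$ by Theorem~\ref{thm:law}. This inequality also holds if $r=n$. Now use $z_r\le m^r$ and $z_n\le4^{m-1}$.

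For the third claim, comparison with an integral and Stirling's formula give, uniformly in $r$,
\[
K_r=2m\log(1+r/m)+O(1),\qquad \log z_r=m\Phi(r/m)+O(\log m).
\]
For the lower bound, apply \eqref{eq:lower} with the largest $r\le n$ such that $K_r+15\le L_m$. For the upper bound, apply Part 2 of Theorem~\ref{thm:law} with the least $r$ such that $K_r\ge L_m$. If there is none, take $r=n$ and use $G_1\le z_n$. For both bounds $r/m\to\tau$. The claim follows because $\Phi(1)=\log4$.
\end{proof}

The optimal base increases from $2$ at $\tau=0$ to $4$ at $\tau=1$. Mikkelsen's example, for which $\kappa_1=K_n=2m\log2+O(1)$, is the right endpoint of this curve.

Theorem~\ref{thm:first} makes no claim about the other eigenvectors. A different choice of diagonal allows us to control all of them.

\begin{theorem}\label{thm:all}
Let $\mu\ge1$, let $2\le n<m$, and put $t=3\lceil\log_2n\rceil+7$. There is a lower triangular $\bm A\in\R^{m\times m}$ with distinct eigenvalues such that:
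\begin{enumerate}
\item every multiplier of every eigenvector has modulus at most $\mu$;
\item $\kappa_j(\bm A)\le16$ for all $j$, and $\theta_j\le3$ for all $j<m$;
\item $G_j(\bm A)\ge\frac14(1+\mu)^{(n-t-2)/2}$ for $1\le j\le m-n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Part 1 of Theorem~\ref{thm:law} with $a_k=\mu$ and $r=0$. We obtain a recurrence $R$ of length $n$ with multipliers $\mu_{ik}$, with $\kappa(R)\le15$, and with growth at least $\frac12(1+\mu)^{(n-t-2)/2}$. Put
\[
l=m-n,\qquad Q=\max\{2,\ 1+\mu/3\},\qquad d_i=Q^{-i}.
\]
For $\delta>0$, $1\le j\le l$, $1\le i\le n$ and $1\le k<i$, define
\begin{equation}\label{eq:graded}
a_{jj}=-\delta2^{-j},\quad a_{l+i,l+i}=d_i,\quad a_{l+i,j}=-d_i\mu_{i0},\quad a_{l+i,l+k}=-d_i\mu_{ik}.
\end{equation}
All other entries are zero. Two eigenvalues of the same sign differ by a factor of at least $2$, so $\theta_j\le3$. We distinguish two cases.

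Suppose that $j\le l$. In rows $j+1,\dots,l$ all multipliers vanish. The eigenvector and all its variations are zero there, so these components can be deleted. In row $l+i$, the multipliers are those of row $i$ of $R$ times $d_i/(d_i+\delta2^{-j})$. They are bounded by $\mu$, and the remaining recurrence tends to $R$ as $\delta\to0$. The growth and the condition number are continuous at $R$. Hence all claims for $j\le l$ hold if $\delta$ is small enough.

Suppose that $l<j<m$. The multipliers in row $i$ of the recurrence for the $j$th eigenvector have modulus at most
\[
\frac{\mu\,d_{j-l+i}}{d_{j-l}-d_{j-l+i}}=\frac{\mu}{Q^i-1}\le\min\{\mu,b_i\},\qquad b_i=\frac3{2^i-1}.
\]
For $\mu>3$ the last inequality uses $(1+\nu)^i-1\ge\nu(2^i-1)$ with $\nu=\mu/3\ge1$. Let $\bm M$ and $\bm H$ refer to this recurrence. Since $(i-1)b_i\le1$, we have $\|\bm I-\bm M\|_\infty\le2$. Let $\nu_i$ be the $i$th row sum of $|\bm H|$. Then $\nu_1=1$, and the identity $\bm H=\bm I+\bm M\bm H$ gives by induction
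\[
\nu_i\le1+b_i\sum_{k<i}\nu_k\le1+\frac{3(3i-5)}{2^i-1}\le3,\qquad i\ge2.
\]
As $\bm w\le2|\bm I-\bm M||\bm x|$, we obtain $\kappa_j\le2\|\bm H\|_\infty\|\bm I-\bm M\|_\infty\le12$.
\end{proof}

Take $\mu=m$, the multiplier bound of Mikkelsen's example, and $n=\lceil3m/\log_2m\rceil$. For large $m$, all but at most $n$ eigenvectors then have growth at least $2^m$. Alternatively, fix $\mu\ge1$ and take $n=m-1$. The first eigenvector then has growth at least $(1+\mu)^{m/2-O(\log m)}$. By Part 2 of Theorem~\ref{thm:law}, the base $\sqrt{1+\mu}$ is optimal for bounded condition numbers, whatever the diagonal.

\begin{remark}
The construction yields exactly representable test problems. Let $P$ be the chain of length $257$ with parameters $3,\dots,3,1$. It has gain $2^{512}$ and $\kappa(P)=386$. Put $C=C(P,P)$. The lemmas of Section~\ref{sec:aux} give $\kappa(CR_6)\le\max\{388/64,11\}=11$ and $\kappa(CCR_6)\le15$. The amplifier $CCR_6$ has length $1074$ and gain $2^{1030}$. Insert it into \eqref{eq:graded} with $l=1$, $\mu=3$ and $\delta=0$, and multiply the matrix by $2^{1000}$. The nonzero entries are of the form $\pm2^e$ or $-3\cdot2^e$, with moduli in $[2^{-586},2^{1001}]$, so they are normal IEEE double precision numbers. The first eigenvector overflows, and $\kappa_j\le15$ for every $j$. In comparison, the first eigenvector of Mikkelsen's example exceeds the double precision range only if $m>512$, and then $\kappa_1=K_{m-1}\ge m>512$.
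\end{remark}

A robust solver returns a scaled eigenvector. For Mikkelsen's example, a suitable scaling also removes the dependence on the dimension.

\begin{theorem}\label{thm:scaled}
Let $\bm A\in\R^{m\times m}$ be lower triangular with $a_{ii}=i$ and $a_{ik}=-\gamma$ for $i>k$, where $\gamma\ge m$. Let $\Delta\bm A$ be real with $|\Delta\bm A|\le\epsilon|\bm A|$, where $\epsilon<1/(2m)$. For every $j$, the $j$th eigenvectors $\bm u$ of $\bm A$ and $\tilde{\bm u}$ of $\bm A+\Delta\bm A$, rescaled to have sum $1$, are nonnegative and satisfy
\[
\|\tilde{\bm u}-\bm u\|_1\le\frac{4\epsilon}{1-\epsilon}.
\]
\end{theorem}

\begin{proof}
Tildes denote perturbed quantities. The gap $\tilde d_k=\tilde\lambda_{j+k}-\tilde\lambda_j$ satisfies $|\tilde d_k-k|\le\epsilon(2j+k)<1$. Hence all $\tilde d_k$ and $\tilde x_k$ are positive, and
\[
\tilde d_k\tilde x_k=\tilde c_k\sum_{l=0}^{k-1}\tilde x_l,\qquad|\tilde c_k-\gamma|\le\epsilon\gamma,
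\]
where $\tilde c_k$ is a weighted mean of the numbers $-\tilde a_{j+k,j+l}$. Let $\tilde{\bm u}^{(k)}$ be the vector $(\tilde x_0,\dots,\tilde x_k)$ divided by its sum. Then
\[
\tilde{\bm u}^{(k)}=\bigl(\tilde b_k\tilde{\bm u}^{(k-1)},\,1-\tilde b_k\bigr),\qquad
\tilde b_k=\frac{\tilde d_k}{\tilde d_k+\tilde c_k}.
\]
The unperturbed vectors satisfy the same relation with $b_k=k/(k+\gamma)$. Since $j\le\gamma$,
\[
\frac{|\tilde b_k-b_k|}{1-\tilde b_k}=\frac{|\tilde d_k\gamma-k\tilde c_k|}{\tilde c_k(k+\gamma)}
\le\frac{2\epsilon(j+k)}{(1-\epsilon)(k+\gamma)}\le\frac{2\epsilon}{1-\epsilon}.
\]
The errors $E_k=\|\tilde{\bm u}^{(k)}-\bm u^{(k)}\|_1$ therefore satisfy $E_0=0$ and
\[
E_k\le\tilde b_kE_{k-1}+2|\tilde b_k-b_k|\le\tilde b_kE_{k-1}+(1-\tilde b_k)\frac{4\epsilon}{1-\epsilon}.
\]
The result follows by induction on $k$.
\end{proof}

\section{Signs, small entries, and finite perturbations}\label{sec:limits}

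Each correction contains the multiplier $-1/g$, which is negative and can be very small. Neither feature can be avoided.

\begin{lemma}\label{lem:necessary}
Consider a recurrence of length $n$ with $\bm x\neq\bm0$ and condition number $\kappa$.
\begin{enumerate}
\item If $0\le\mu_{ik}\le a_i$ for all $k<i$, then $\|\bm x\|_\infty\le\zeta^{-\kappa/2}\prod_{k=1}^n(1+\zeta a_k)$ for $0<\zeta\le1$.
\item If every nonzero multiplier has modulus in $[1/L,L]$, then $\|\bm x\|_\infty\le((n+1)L)^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $N$ with $|x_N|=\|\bm x\|_\infty$. For the first claim, multiply all multipliers by $\zeta$. The resulting component $x_N(\zeta)$ is a polynomial with nonnegative coefficients, so $\log x_N(\zeta)$ is a convex function of $\log\zeta$. By \eqref{eq:rec}, the derivative of $\bm x(\zeta)$ at $\zeta=1$ is $\bm H\bm x=\bm s/2$. The tangent line inequality gives $x_N(\zeta)\ge x_N\zeta^{s_N/(2x_N)}\ge x_N\zeta^{\kappa/2}$. Comparison with a chain gives $x_N(\zeta)\le\prod_{k=1}^n(1+\zeta a_k)$.

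For the second claim, put $\xi_i=x_i\log|x_i|$, $b_{ii}=1$, $b_{ik}=-\mu_{ik}$ for $k<i$, and $\eta_i=\sum_{k=0}^ib_{ik}\xi_k$. If $w_i=0$, then $\eta_i=0$. Otherwise the numbers $p_k=|b_{ik}x_k|/w_i$ have sum $1$. Using $\sum_kb_{ik}x_k=0$ and summing over the nonzero terms, we get
\[
|\eta_i|=\Bigl|\sum_kb_{ik}x_k\log\frac{|x_k|}{w_i}\Bigr|
\le w_i\sum_kp_k\Bigl(\log\frac1{p_k}+\log L\Bigr)\le w_i\log((n+1)L).
\]
Thus $\bm\xi/\log((n+1)L)$ is a variation. Its $N$th component has modulus at most $\kappa|x_N|$, which proves the claim.
\end{proof}

If $\bm A\in\mathcal A_m$ has nonpositive off-diagonal entries, then the first part and the identity $\int_0^1\log(1+\zeta/u)\,du=\Phi(\zeta)$ give
\[
G_1(\bm A)\le\zeta^{-\kappa_1(\bm A)/2}e^{m\Phi(\zeta)}.
\]
Since $\Phi(\zeta)\to0$ as $\zeta\to0$, exponential growth with this sign pattern forces $\kappa_1=\Omega(m)$. By the second part, exponential growth with a bounded condition number and polynomially bounded multipliers requires an exponentially small nonzero multiplier.

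The small multipliers do not confine the first order analysis of \eqref{eq:construction} to exponentially small perturbations.

\begin{lemma}
If each multiplier of the recurrence \eqref{eq:construction} is changed by a relative amount at most $\delta\le1/n$, then
\[
\frac{\|\tilde{\bm x}-\bm x\|_\infty}{\|\bm x\|_\infty}\le(K_r+15)\delta+18\lceil\log_2n\rceil n^2\delta^2.
\]
\end{lemma}

\begin{proof}
For an amplifier of gain $g$, let $\hat{\bm x}$ solve the recurrence with multipliers $|\mu_{ik}|$, and put $\chi=\|\hat{\bm x}\|_\infty/g$. Chains have $\chi=1$. The definitions give $\chi(RR')\le\chi(R)\chi(R')$, and $\chi(C(R,P))\le2\chi(R)+1$ when $P$ is a chain. Hence $\chi(R_q)\le2^q-1$. The index $q$ in \eqref{eq:T} satisfies $2^q\le2p$, so \eqref{eq:construction} has $\chi\le3\cdot3\cdot2^q\le18p$.

Each $x_i$ is a sum of products of at most $n$ multipliers, and the moduli of these products add up to $\hat x_i$. Expand $\tilde x_i-x_i$ in the relative changes. The linear part is $\delta$ times a component of a variation. The remainder has modulus at most
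\[
\bigl((1+\delta)^n-1-n\delta\bigr)\hat x_i\le n^2\delta^2\chi\|\bm x\|_\infty.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exponential growth in substitution with bounded multipliers is compatible with a Skeel condition number that is bounded independently of the dimension. For the first eigenvector of a matrix in $\mathcal A_m$, and any fixed bound of at least $15$ on its condition number, the best growth is the square root of the unrestricted maximum, up to polynomial factors. With a graded diagonal, all eigenvectors can be kept well-conditioned at once. Reversing the order of the rows and columns gives upper triangular test problems. We leave open whether a matrix in $\mathcal A_m$ can have exponential growth while all the numbers $\kappa_j$ stay bounded.

\end{document}
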